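# Any online algorithm for learning linear models can be sped up to nearly linear time per trial

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction with linear models and convex Lipschitz losses. Online Gradient Descent spends $O(d)$ time per trial. Algorithms with better guarantees, such as full-matrix methods, mirror descent for a general norm, or minimax strategies, spend $d^2$ or much more. We show that over long horizons this gap can always be closed, up to logarithmic factors.

Given an arbitrary deterministic algorithm as a black box, we build a randomized learner that takes $\tilde O(d/\epsilon^2)$ amortized time per trial, plus an overhead that is polynomial in $d$ and independent of the horizon $T$. It reproduces the regret rate of the black box on linear losses, up to a factor $1+\epsilon$ and an arbitrarily small multiple of $\sqrt T$. The guarantee holds with high probability, even if each label is chosen after the prediction is seen. Consequently, any approximation to the minimax regret that is achievable in polynomial time is achievable in nearly linear time per trial. For regret bounds that depend on the second-moment matrix of the gradients, a second reduction needs only $\tilde O(d/\epsilon^2)$ steps of the black box in total.

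## 1 Introduction

In online learning of linear models, a learner repeatedly receives an instance $x_t\in\mathbb R^d$, outputs a prediction $\hat y_t$, and pays a convex loss. Its regret against a comparator $u$ is the amount by which its total loss exceeds that of the predictions $x_t^\top u$. Online Gradient Descent (OGD) guarantees regret of order $\|u\|\sqrt T$ and processes a trial in about the time needed to read $x_t$.

The guarantee of OGD is tied to the Euclidean geometry of the given coordinates, and much of online learning is devoted to improving on it. Kempka, Kotłowski and Warmuth (2019) showed that one improvement, invariance to the scale of each feature, is available in $O(d)$ time per trial. They set aside general linear transformations, because the known algorithms for that case need at least $d^2$ time. The same obstacle appears elsewhere. Full-matrix AdaGrad takes a matrix square root in every trial, mirror descent solves a convex program, and a minimax strategy solves a game. This raises a general question: *which regret guarantees can be had at the running time of OGD?*

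A natural attempt is to consult the expensive algorithm rarely and keep its weights fixed in between. This works for i.i.d. data and smooth losses (Dekel et al., 2012). It fails against an adaptive adversary, where a learner with $J$ changes of weights has regret $\Omega(T/\sqrt J)$ (Chen et al., 2020).

**Our contribution.** We show that an adversary can exploit stale weights only by exposing itself to a certain quadratic bet, and that this bet can be placed in nearly linear time. This leads to two reductions.

The first (Theorem 3.2) applies to any deterministic algorithm and uses nothing about its design. If the algorithm has regret $R$ on linear losses over $n$ trials, with $n$ polynomially large, we obtain regret
$$(1+\epsilon)\sqrt{T/n}\;R+\gamma\sqrt T$$
over any $T\ge n$ trials, in total time $\tilde O(dT/\epsilon^2)$ plus $\mathrm{poly}(n)$ operations and runs of the algorithm. The parameter $\gamma$ can be made polynomially small, and data-dependent bounds are preserved too. We deduce that the approximation ratio to the minimax regret is preserved for arbitrary sets of instances and comparators (Corollary 4.1).

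The polynomial overhead of the first reduction has high degree. The second (Theorem 3.3) is much cheaper, and applies to bounds expressed through the second-moment matrix of the gradients. It merges the $T$ gradients into $\tilde O(d/\epsilon^2)$ sums, while keeping that matrix essentially no larger than before. In this sense, mini-batching is free against an adaptive adversary.

**Related work.** Full-matrix and linearly invariant guarantees were obtained by Duchi et al. (2011), Luo et al. (2016), Kotłowski (2017), and Mhammedi and Koolen (2020), all at a cost of at least $d^2$ per trial. Cheaper variants weaken the bound, unless the data are close to low rank (Luo et al., 2016) or otherwise favorable (Cutkosky and Sarlós, 2019). Chen et al. (2026) showed that, for the square loss and $d\ge2$, regret cannot be sublinear uniformly over instances and comparators. We therefore keep norm bounds on both.

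Mirror descent is nearly optimal in general geometries (Srebro et al., 2011), and a suitable regularizer can be computed after exponential preprocessing (Gatmiry et al., 2025). These methods solve an optimization problem in each trial. Lazy methods (Kalai and Vempala, 2005; Sherman and Koren, 2021) update rarely, but need an oblivious adversary. Jiang et al. (2023) maintain an approximate least-squares solution in nearly linear amortized time, which is a different goal from bounding regret.

Several of our ingredients are borrowed.

- Using bets to force martingale-like behavior is the method of Shafer and Vovk (2001).
- Random rollouts and Gaussian smoothing appear in Rakhlin et al. (2012) and Abernethy et al. (2014).
- The union bound over rounded outputs, and the replacement of a sketch once it has influenced the output, come from robust streaming (Ben-Eliezer et al., 2020; Jiang et al., 2023).
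- Our second reduction uses the matrix exponential potential (Tsuda et al., 2005) with a normalization that changes over time. Goranci et al. (2026) used such a normalization to analyze online row sampling.

What is new here is the fast quadratic bet and the two black-box reductions built on it.

## 2 Problem Setting

The horizon $T$ is known, and instances belong to a subset $\mathcal X$ of the Euclidean unit ball. In trial $t$ the adversary reveals $x_t\in\mathcal X$ and the learner predicts $\hat y_t\in\mathbb R$. The adversary then picks a convex 1-Lipschitz loss $\ell_t$ and reveals a subderivative $g_t\in[-1,1]$ at $\hat y_t$. By convexity, the regret against $u$ is at most
$$R_T(u)=\sum_{t=1}^T g_t(\hat y_t-x_t^\top u),$$
with equality for linear losses. From now on, *regret* means this quantity. We write $\nabla_t=g_tx_t$ and call $-\sum_tg_t\hat y_t$ the *reward*. OGD started at zero with step $1/\sqrt T$ has regret at most $\sqrt T$ against the unit ball.

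The adversary sees all predictions, including $\hat y_t$ before it picks $g_t$. It does not otherwise see the learner's coins or state. By conditioning on its own coins, we may assume that it is deterministic.

Time is counted in operations on real numbers. Rounding, elementary functions, the normal distribution function $\Phi$, and uniform or Gaussian sampling have unit cost, and a symmetric eigendecomposition costs $O(d^3)$. The parameters $\epsilon,\gamma,\delta$ lie in $(0,1)$. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including $T$, and $C$ is a sufficiently large absolute constant. We write $\langle A,B\rangle=\mathrm{tr}(AB)$ and $\|v\|_P^2=v^\top Pv$.

## 3 Speed-up algorithms

**Motivation.** We cut the trials into blocks and do expensive work only between blocks. Let $G_t$ be minus the sum of the gradients in the current block up to trial $t$, and let $G$ be its final value. For any matrix $P\succeq0$, the predictions $2x_t^\top PG_{t-1}$ earn the reward
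$$\|G\|_P^2-\sum_t\|\nabla_t\|_P^2. \tag{1}$$
If the gradients had random signs, (1) would have mean zero. Stale weights do harm when the gradients in a block line up, and then (1) is positive for a suitable $P$. So we add this bet to the stale prediction. Two tasks remain: to place the bet without spending $d^2$ time per trial, and to find the right $P$.

**QuadBet.** Write $P=WW^\top$, and fix a power of two $s=\tilde O(\epsilon^{-2})$, specified in Appendix A. If $d\le2s$, we place the exact bet. Otherwise we pad $W$ with zero columns until it has $2^{L+1}s<2d$ columns.

Arrange the trials of the block in a tree. The root is the whole block and holds $W$. Its children are consecutive intervals of $2^L$ trials, and each interval of length $2^j>1$ has its two halves as children. When an interval $J$ of length $2^j$ with parent $I$ begins, we draw a fast random sketch $S_J$ of size $2^js\times2^{j+1}s$ and compute
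$$W_J=W_IS_J^\top,\qquad v_J=W_IW_I^\top G_{<J}.$$
Here $G_{<J}$ is minus the sum of the gradients of $I$ that precede $J$. The output in trial $t$ is
$$f_t=2x_t^\top\sum_{J\ni t}v_J,\quad\text{rounded to the nearest multiple of }1/T.$$

An interval of $k$ trials thus costs $\tilde O(dk/\epsilon^2)$. It reveals only $\tilde O(k)$ bits, too few for the adversary to defeat its sketch. Each sketch is slightly inflated, so that its errors favor the learner.

**Lemma 3.1.** *Suppose the trials are cut into blocks, possibly adaptively, and each block runs a fresh copy of QuadBet with $\|P\|\le\Lambda$, where $\Lambda\ge1$. Suppose $\hat y_t-f_t$ is determined by the state at the start of the block and the instances and derivatives seen since. Then, with probability at least $1-\delta$, every block satisfies*
$$-\sum_tg_tf_t\;\ge\;\|G\|_P^2-(1+\epsilon)\sum_t\|\nabla_t\|_P^2-k/T,$$
*where $k$ is its length. The block takes time $\tilde O(dk/\epsilon^2)+O(d^2\log d)$.*

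**SpeedUp$_1$.** Let $\mathcal A$ be a deterministic algorithm for sequences of at most $n$ trials. We keep a small random sample of the real trials. A *virtual sequence* lists the kept trials in order and repeats each of them $m$ times, as $(x_t,\pm g_t)$ with arbitrary signs. Let $R^{\mathcal A}(u)\ge0$ be the largest regret of $\mathcal A$ against $u$ on a prefix of a virtual sequence. It is at most the worst-case regret of $\mathcal A$.

We draw the virtual signs so that, after scaling, the virtual gradients have nearly the same expected sum as the real ones. The expected reward of $\mathcal A$ is then a smooth function of the real sum. A fixed weight vector earns its linear part, and QuadBet earns its quadratic part.

The parameters are
$$\rho=\frac{\gamma}{\sqrt d},\qquad c=\frac{16}{\gamma},\qquad N=\Big\lceil\frac{Cd^3\ln(4/\delta)}{\gamma^{12}\epsilon^2}\Big\rceil,$$
$$N'=\lfloor(1+\epsilon)^2N\rfloor,\qquad m=\lfloor n/N'\rfloor,\qquad \pi=(1+\epsilon)N/T.$$
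Each finished block $i$ is summarized by three vectors $\Delta_i,b_i,b_i^-$, defined in Algorithm 1. A *rollout of depth $j$* is the following random experiment.

1. Draw $Z_j\sim N(0,I_d)$. For $i=j,\dots,1$, draw independent standard normals $\zeta_i,\zeta_i'$ and set
$$\xi_i=\frac{b_i^\top Z_i}{\rho}+\sqrt{1-\frac{\|b_i\|^2}{\rho^2}}\;\zeta_i,\qquad Z_{i-1}=Z_i+\frac{\Delta_i-\xi_ib_i+\zeta_i'b_i^-}{\rho}. \tag{2}$$
2. For each block $i\le j$ that contains a kept trial, choose $m$ signs. The number of plus signs is the $\Phi(\xi_i)$-quantile of $\mathrm{Binomial}(m,1/2)$, and their order is uniformly random.
3. Run $\mathcal A$ on the resulting virtual sequence, halting as soon as its reward is at least $c\sqrt{mN}$.
4. Return $Z=Z_j$ and $F=\min\{\rho\|Z_0\|,c\}+(\text{reward of }\mathcal A)/\sqrt{mN}$.

With expectations over this experiment, define
$$U_j=\mathbb E[F],\qquad w_j=\frac{\mathbb E[FZ]}{\rho},\qquad H_j=\frac{\mathbb E[F(ZZ^\top-I)]}{2\rho^2}.$$

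> **Algorithm 1: SpeedUp$_1$.** Set $\theta=0$. For blocks $j=1,2,\dots$:
>
> 1. Estimate $w_{j-1}$ and $H_{j-1}$ by averages $\hat w,\hat H$ over $\mathrm{poly}(N)$ independent rollouts. If $\|\hat H\|>3c/\rho^2$, replace $\hat H$ by zero.
> 2. Let $P$ be the positive part of $\hat H$. Start QuadBet with $P/\sqrt T$, and set $\Delta_j=0$.
> 3. In each trial, predict $\hat y_t=x_t^\top\hat w+f_t+2\gamma x_t^\top(\theta+\Delta_j)$. Subtract $\nabla_t/\sqrt T$ from both $\theta$ and $\Delta_j$. Toss a coin with bias $\pi$, and keep the trial on heads, unless $N'$ trials have already been kept.
> 4. End the block when a trial is kept, or $\|\Delta_j\|^2\ge1/N$, or $t=T$.
> 5. Set $b_j=-\nabla_t/\sqrt N$ if the last trial $t$ was kept, and $b_j=0$ otherwise. Let $b_j^-$ be the projection of $b_j$ on the span of the eigenvectors of $\hat H$ with negative eigenvalues.
> 6. If $Q:=\|\theta\|^2+\sum_{i\le j}\|\Delta_i\|^2\ge1/\gamma$, run a fresh OGD on all remaining trials.

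QuadBet cannot earn the negative part of $\hat H$. The extra noise along $b_j^-$ in (2) compensates for this. The last term of the prediction earns about $\gamma Q\sqrt T$, so an adversary that forces many blocks also pays for the switch to OGD.

The algorithm is written for comparators in the unit ball. For radius $K$, we apply it to $\mathcal A/K$ with parameters $\epsilon/3$ and $\gamma/(8K)$, and multiply its predictions by $K$.

**Theorem 3.2.** *For $K\ge1$ there is $n_0=\mathrm{poly}(d,K,1/\epsilon,1/\gamma,\ln(4/\delta))$ such that the following holds whenever $T\ge n\ge n_0$. Let $\mathcal A$ be any deterministic algorithm whose regret against $u=0$ is at most $K\sqrt n$ on all sequences of at most $n$ trials. Then, with probability at least $1-\delta$, SpeedUp$_1$ satisfies*
$$R_T(u)\le(1+\epsilon)\sqrt{T/n}\;R^{\mathcal A}(u)+\gamma\sqrt T\qquad\text{for all }\|u\|\le K.$$
*It uses $\tilde O(dT/\epsilon^2)+\mathrm{poly}(n)$ operations, and $\mathrm{poly}(n)$ runs of $\mathcal A$ on sequences of at most $n$ trials.*

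The proof is in Appendix B.

**SpeedUp$_2$.** Now let $\mathcal A$ be an online linear optimization algorithm that accepts gradients of any size. We ask it for one weight vector per block and return the sum of the block's gradients. We then bet on the directions in which the second moment of these sums exceeds that of the single gradients.

For $B\succ0$ and symmetric $D$, put $M=B^{-1/2}DB^{-1/2}$ and define
$$\Psi(B,D)=\mathrm{tr}\,e^M,\qquad \Pi(B,D)=B^{-1/2}e^MB^{-1/2}.$$
Given $K\ge1$, the parameters are
$$\eta=\frac{\epsilon}{25},\qquad\kappa=\frac1{d(T+1)},\qquad\ell=\ln\frac{4Kd(T+1)^2}{\delta},$$
$$\beta=\frac{\ell+1}{\eta},\qquad\lambda=\frac{6\beta}{\eta},\qquad r=\Big\lceil\frac{C\ln(2T/\delta)}{\eta^2}\Big\rceil .$$

> **Algorithm 2: SpeedUp$_2$.** Set $B=\lambda I$ and $D=0$. For blocks $j=1,2,\dots$:
>
> 1. Get $w_j$ from $\mathcal A$. Start QuadBet with accuracy $\eta$ and $P=(1+2\eta)\kappa\beta\,\Pi(B,D)$.
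> 2. Set $G_j=0$ and $S=r^{-1/2}\Gamma B^{-1/2}$, for a fresh $r\times d$ standard Gaussian matrix $\Gamma$.
> 3. In each trial, predict $\hat y_t=x_t^\top w_j+f_t$ and subtract $\nabla_t$ from $G_j$.
> 4. End the block when $\|SG_j\|^2+\sum_{t\in\text{block}}\|S\nabla_t\|^2\ge1/\lambda$, or $t=T$. Give the gradient $-G_j$ to $\mathcal A$.
> 5. Set $\tilde V_j=\frac1r\sum_{i=1}^ry_iy_i^\top$, where $y_i=\sum_{t\in\text{block}}\zeta_{t,i}\nabla_t$ with fresh standard normals $\zeta_{t,i}$.
> 6. Add $\tilde V_j$ to $B$, and add $\beta\big(G_jG_j^\top-(1+8\eta)\tilde V_j\big)$ to $D$.
> 7. If $\Psi(B,D)\ge e^\ell$, predict zero in all remaining trials.

The reward of the bets keeps up with $\kappa\Psi$. So either $\Psi$ stays small, which gives a matrix inequality, or the learner has won enough to stop.

**Theorem 3.3.** *For any $\mathcal A$, with probability at least $1-\delta$, SpeedUp$_2$ uses $J=\tilde O(d/\epsilon^2)$ blocks and satisfies*
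$$\sum_{j=1}^JG_jG_j^\top\preceq(1+\epsilon)\sum_{t=1}^T\nabla_t\nabla_t^\top+\epsilon\lambda I,$$
$$R_T(u)\le\sum_{j=1}^JG_j^\top(u-w_j)+2\qquad\text{for all }\|u\|\le K.$$
*Here $\lambda=\tilde O(\epsilon^{-2})$, and the last sum is the regret of $\mathcal A$ on its $J$ steps. Apart from those steps, the running time is $\tilde O(dT/\epsilon^2+d^4/\epsilon^4)$.*

The proof is in Appendix C. The radius $K$ enters only through a logarithm.

## 4 Consequences

### 4.1 Minimax regret

Let $\mathcal X$ and a comparator set $\mathcal U\ni0$ be compact. Scale $\mathcal U$ so that $\max_{x,u}|x^\top u|=1$, and let $K=\max_{u}\|u\|$. Let $\mathcal V_n$ be the minimax value of $\max_{u\in\mathcal U}R_n(u)$.

**Corollary 4.1.** *For every $\nu\ge1$ there is $n=\mathrm{poly}(d,K,\nu,1/\epsilon,\ln(4/\delta))$ with the following property. If a deterministic algorithm $\mathcal A$ has worst-case regret at most $\nu\mathcal V_n$ at horizon $n$, then for every $T\ge n^2$, SpeedUp$_1$ with suitable parameters has regret at most $(1+\epsilon)\nu\mathcal V_T$ with probability at least $1-\delta$. Its cost is as in Theorem 3.2.*

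The proof is in Appendix D. If $\mathcal A$ runs in polynomial time and $K,\nu\le\mathrm{poly}(d)$, then for fixed $\epsilon$ and $\delta$ the total time is $\tilde O(dT)+\mathrm{poly}(d)$. For example, mirror descent needs only $\mathrm{poly}(d)$ mirror steps and projections in total, however long the sequence is.

### 4.2 Data-dependent bounds

Fix an even function $\phi$ from the unit ball to $[0,1]$. Since $m\pi T\le n$, Freedman's inequality shows that with probability at least $1-\delta$, every virtual sequence satisfies
$$\frac Tn\sum_{\text{virtual}}\phi(\nabla)\le\sum_{t=1}^T\phi(\nabla_t)+\gamma^2T .$$
So Theorem 3.2 turns a bound $b\sqrt{\sum\phi(\nabla)}$ for $\mathcal A$ into
$$(1+\epsilon)\,b\sqrt{\textstyle\sum_t\phi(\nabla_t)}+(2b+1)\gamma\sqrt T.$$
This covers sums of squared gradient norms, for any norm.

Theorem 3.3 has no additive $\sqrt T$ term. Write $V=\sum_t\nabla_t\nabla_t^\top$. On a convex set of diameter $b$, full-matrix AdaGrad has regret at most $\sqrt2\,b\,\mathrm{tr}\,V^{1/2}$ (Duchi et al., 2011). With $\tilde O(d/\epsilon^2)$ of its steps, SpeedUp$_2$ obtains
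$$R_T(u)\le\sqrt{2(1+\epsilon)}\;b\,\mathrm{tr}\,V^{1/2}+bd\sqrt{2\epsilon\lambda}+2 .$$

## 5 Conclusions and future work

For linear models with Lipschitz losses, and horizons beyond a polynomial in the dimension, a better $\sqrt T$ regret rate does not require a substantially slower trial. The expensive work of any algorithm can be confined to a number of moments that does not grow with $T$.

The results have several limits. The running times are amortized and assume real arithmetic. The overhead in Theorem 3.2 is far too large for practice, and we report no experiments. The reductions preserve linearized regret, so they do not transfer the logarithmic bounds that rely on curved losses. Finally, the learner needs private randomness. We do not know whether a deterministic speed-up exists.

## A Proof of Lemma 3.1

The following fact combines Theorem 3.1 of Krahmer and Ward (2011) with the restricted isometry property of subsampled Hadamard matrices (Foucart and Rauhut, 2013, Chapter 12).

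**Fact A.1.** *Let $k$ be a power of two. Form a $k\times2k$ matrix by sampling $k$ rows of the $2k\times 2k$ Walsh–Hadamard sign matrix independently and uniformly, flipping the column signs at random, and dividing by $\sqrt k$. If $k\ge C\eta^{-2}\ln(2p/\delta')\ln^4(4k/\delta')$, then for any $p$ fixed vectors, with probability at least $1-\delta'$, the matrix preserves all their squared norms within factors $1\pm\eta$. It can be applied to a vector in time $O(k\log k)$.*

In this appendix, let $\eta=\epsilon/(8\log_2(2d))$ and $\delta'=\delta/(T\log_2(2d))$. Each sketch $S_J$ is such a matrix, multiplied by $(1-\eta)^{-1/2}$. Write $P_J=W_JW_J^\top$, and let $G_J$ be minus the sum of the gradients in the played part of $J$.

*Proof of Lemma 3.1.* If $d\le2s$, the claim is (1). Assume $d>2s$.

**Choice of $s$.** We always have $\|S_J\|^2\le\|S_J\|_F^2\le4d$ and $L+1\le\log_2(2d)$. So the unrounded output is at most $2T\Lambda(4d)^{\log_2(2d)}$ in absolute value. The rounded output therefore lies in a fixed set of $q$ values, with $\ln q=O(\ln^2(2d)+\ln(T\Lambda))$. Let $s$ be the least power of two above $C\eta^{-2}\ln(8q/\delta')\ln^4(4d/\delta')$.

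**The sketches are accurate.** Take an interval $J$ of length $2^j$ with parent $I$, and condition on everything that precedes the draw of $S_J$. This fixes $W_I$. As long as the block lasts, the gradients in $J$ are determined by the rounded outputs in $J$. Hence there is a fixed set of $p\le2^{j+1}q^{2^j}$ vectors containing every possible gradient in $J$ and every possible value of $G_J$.

Since $\ln(2p/\delta')\le2^j\ln(8q/\delta')$, Fact A.1 applies to the images of these vectors under $W_I^\top$. With probability at least $1-\delta'$, each vector $v$ in the set satisfies
$$\|v\|_{P_I}^2\le\|v\|_{P_J}^2\le\frac{1+\eta}{1-\eta}\|v\|_{P_I}^2. \tag{3}$$
Each trial opens at most $L+1$ intervals. So (3) holds for all intervals of all blocks with probability at least $1-\delta$.

**The reward.** For each node $I$ that is not a leaf, expanding the square gives
$$\|G_I\|_{P_I}^2=\sum_{J\text{ child of }I}\Big(\|G_J\|_{P_I}^2+2G_J^\top v_J\Big).$$
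The reward before rounding is $\sum_J2G_J^\top v_J$. Summing the identity over $I$ shows that it equals
$$\|G\|_P^2+\sum_{J\ne\text{root}}\Big(\|G_J\|_{P_J}^2-\|G_J\|^2_{P_{\text{parent}(J)}}\Big)-\sum_t\|\nabla_t\|^2_{P_{\{t\}}}.$$
By (3), the middle terms are nonnegative. Applying (3) along the path from the root gives
$$\|\nabla_t\|^2_{P_{\{t\}}}\le e^{3\eta(L+1)}\|\nabla_t\|_P^2\le(1+\epsilon)\|\nabla_t\|_P^2.$$
Rounding costs at most $1/T$ per trial.

**The time.** An interval of length $2^j$ costs $O(d2^js\log d)$, and a block of length $k$ opens at most $k/2^j+1$ of them. Summing over $j\le L$ gives $O(dks\log^2d+d^2\log d)$. The running sums and outputs cost $O(d\log d)$ per trial. ∎

## B Proof of Theorem 3.2

By the rescaling described before the theorem, it suffices to treat $K=1$ and prove
$$R_T(u)\le(1+\epsilon)^2\sqrt{T/n}\;R^{\mathcal A}(u)+8\gamma\sqrt T. \tag{4}$$
Set $n_0=4N^4$ and $a=N^{-1/2}$. Then $m\ge N^3$, $\pi\le1$, virtual sequences have length at most $mN'\le n$, and
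$$\sqrt{n/(mN)}\le(1+\epsilon)\sqrt{1+1/m}\le\min\{(1+\epsilon)^2,3\}. \tag{5}$$

We first record some bounds that always hold. Every block has $\|b_j^-\|\le\|b_j\|\le a$ and $\|\Delta_j\|\le a+T^{-1/2}\le2a$. At most $N'\le 4N$ blocks end with a kept trial. By step 6, at most $N/\gamma+1$ end with $\|\Delta_j\|\ge a$. So the number of blocks $J$ and the value of $\theta$ after the last block satisfy
$$J\le7N/\gamma,\qquad\|\theta\|\le\gamma^{-1/2}+2a\le3/\gamma. \tag{6}$$

Call the reward of $\mathcal A$ divided by $\sqrt{mN}$ its *scaled reward*. By the hypothesis and (5), it is at least $-3$ for all signs. While it is below $c$, one step changes it by at most $c+3$, since otherwise one of the two signs would take it below $-3$. Hence the scaled reward in a rollout lies in $[-3,2c+3]$. It follows that
$$|F|\le4c,\qquad\|H_j\|\le2c/\rho^2,$$
where the second bound uses $\mathbb E|\zeta^2-1|\le1$ for a standard normal $\zeta$.

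We need three lemmas. Their expectations are over rollouts, with the real trials held fixed.

**Lemma B.1.** *Let $Z\sim N(0,I)$ and $Z'\sim N(\mu,I-E)$, where $\|\mu\|\le\alpha/2$, $\|E\|_F\le\alpha^2/8$ and $0<\alpha\le1$. If $|h|\le M$, then*
$$\Big|\mathbb E h(Z')-\mathbb E\Big[h(Z)\Big(1+\mu^\top Z+\tfrac12\big\langle\mu\mu^\top-E,\;ZZ^\top-I\big\rangle\Big)\Big]\Big|\le2M\alpha^3 .$$

*Proof.* Put $\mu_0=\mu/\alpha$ and $E_0=E/\alpha^2$. Let $L$ and $L_0$ be the densities of $N(\mu,I-E)$ and $N(\mu_0,I-E_0)$ with respect to $N(0,I)$. A Gaussian integral gives
$$\mathbb E L_0(Z)^2=\det(I-E_0^2)^{-1/2}\exp\big(\mu_0^\top(I+E_0)^{-1}\mu_0\big)\le(63/64)^{-1/2}e^{2/7}<4 .$$
If $Y\sim N(\mu_0,I-E_0)$ is independent of $Z$, then $\alpha Y+\sqrt{1-\alpha^2}Z$ has the law of $Z'$. So $L$ is the image of $L_0$ under the Ornstein–Uhlenbeck operator, which multiplies the Hermite component of degree $k$ by $\alpha^k$. The components of $L$ of degree at least three therefore have total $L^2$ norm at most $2\alpha^3$.

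Since $\mathbb EZ'=\mu$ and $\mathbb E[Z'Z'^\top-I]=\mu\mu^\top-E$, the remaining components sum to the polynomial in the statement. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma B.2.** *For every block $j$,*
$$U_j-U_{j-1}\le w_{j-1}^\top\Delta_j+\big\langle H_{j-1},\;\Delta_j\Delta_j^\top-b_jb_j^\top+b_j^-b_j^{-\top}\big\rangle+512\,c\,a^3/\rho^3 .$$

*Proof.* Let $h(z)$ be the mean of $F$ in a rollout of depth $j-1$ started from $Z_{j-1}=z$. Consider a rollout of depth $j$. By (2), the pair $(\xi_j,Z_{j-1})$ is jointly Gaussian, $\xi_j$ is standard normal, and
$$\mathrm{Cov}(Z_{j-1},\xi_j)=b_j/\rho-b_j/\rho=0 .$$
Moreover, $Z_{j-1}\sim N(\mu,I-E)$ with $\mu=\Delta_j/\rho$ and $E=(b_jb_j^\top-b_j^-b_j^{-\top})/\rho^2$.

Thus $\xi_j$ is independent of $Z_{j-1}$, and hence of the signs of all earlier blocks. If block $j$ has a kept trial, its $m$ signs are therefore fair, mutually independent, and independent of the preceding virtual trials. The halted reward of $\mathcal A$ is a martingale over these last $m$ steps, so they contribute zero in expectation.

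It follows that $U_j=\mathbb Eh(Z_{j-1})$. Apply Lemma B.1 with $M=4c$ and $\alpha=4a/\rho\le1$. ∎

**Lemma B.3.** *After the last block, every $u$ in the unit ball satisfies*
$$U_J\ge u^\top\theta-R^{\mathcal A}(u)/\sqrt{mN}-2\gamma .$$

*Proof.* Consider a rollout of depth $J$. Telescoping (2) gives
$$\Theta:=\rho Z_0+\sum_i\xi_ib_i=\theta+\rho Z_J+\sum_i\zeta_i'b_i^- .$$
So $u^\top\Theta$ has mean $u^\top\theta$ and variance at most $\rho^2+N'a^2\le5$.

For a block $i$ with a kept trial, let $\sigma_i$ be the sum of its signs. Put $e=a\sum_i|\xi_i-\sigma_i/\sqrt m|$, where the sum is over these blocks. We claim that
$$F\ge\min\{c-3,\;u^\top\Theta\}-R^{\mathcal A}(u)/\sqrt{mN}-e. \tag{7}$$
If $\mathcal A$ was halted or $\rho\|Z_0\|\ge c$, then $F\ge c-3$. Otherwise the first term of $F$ is at least $\rho u^\top Z_0$. By the definition of $R^{\mathcal A}$, the scaled reward is then at least
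$$\sum_i(\sigma_i/\sqrt m)\,u^\top b_i-R^{\mathcal A}(u)/\sqrt{mN}.$$
This proves (7).

By (6), $c-3-u^\top\theta\ge10/\gamma$. The inequality $(x-y)_+\le x^2/(4y)$ for $y>0$ then gives
$$\mathbb E\min\{c-3,u^\top\Theta\}\ge u^\top\theta-\gamma .$$

It remains to show that $\mathbb Ee\le\gamma$. Tusnády's inequality for the binomial quantile transform (Bretagnolle and Massart, 1989) states that, for every value of $\xi_i$,
$$|\xi_i-\sigma_i/\sqrt m|\le(2+\xi_i^2/4)/\sqrt m .$$
By (2), $Z_{i-1}$ equals $(I-b_ib_i^\top/\rho^2)Z_i$ plus a vector of $L^2$ norm at most $4a/\rho$. This matrix is a contraction, so $\|Z_i\|_{L^2}\le\sqrt d+4Ja/\rho$. Using (6),
$$\|\xi_i\|_{L^2}\le1+\frac a\rho\Big(\sqrt d+\frac{4Ja}\rho\Big)\le\frac{30d}{\gamma^3}.$$
Since $m\ge N^3$, we obtain
$$\mathbb Ee\le \frac{aN'}{\sqrt m}\cdot\frac{227d^2}{\gamma^6}\le\frac{908\,d^2}{\gamma^6N}\le\gamma. \qquad ∎$$

*Proof of (4).* Let $I_t$ indicate heads in trial $t$, and let $P_t$ be the matrix $P$ of the block containing $t$. Sums over $t$ run over the trials before the switch to OGD. Each of the following events has probability at least $1-\delta/4$.

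1. *At most $N'$ coins land heads.* The expected number is at most $(1+\epsilon)N$, so the Chernoff bound gives failure probability at most $e^{-\epsilon^2N/3}$.
2. *In every block, $\|\hat w-w_{j-1}\|\le a^2$ and $\|\hat H-H_{j-1}\|\le a$.* The entries of $FZ$ and $F(ZZ^\top-I)$ are subexponential with norm $O(c)$. By Bernstein's inequality, $\mathrm{poly}(N)$ rollouts per block suffice. An estimate this accurate is not replaced by zero in step 1.
3. *The conclusion of Lemma 3.1 holds.* Here $\Lambda=3c/\rho^2=48d/\gamma^3$.
4. *$\sum_t(\pi-I_t)\|\nabla_t\|^2_{P_t}/N\le\gamma$.* Each coin is tossed after $\nabla_t$ is fixed, so the terms are martingale differences. They are bounded by $\Lambda/N$, and their conditional variances sum to at most $2\Lambda^2/N$. Freedman's inequality gives failure probability at most $\exp(-\gamma^2N/(5\Lambda^2))$.

Assume that all four hold. In each block, the definitions of $P$ and $b_j^-$ give
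$$\Delta_j^\top\hat H\Delta_j\le\|\Delta_j\|_P^2,\qquad\big\langle\hat H,\;b_jb_j^\top-b_j^-b_j^{-\top}\big\rangle=\|b_j\|_P^2 .$$
Lemma B.2 and event 2 therefore imply
$$U_j-U_{j-1}\le\hat w^\top\Delta_j+\|\Delta_j\|_P^2-\|b_j\|_P^2+520\,c\,a^3/\rho^3 .$$
By (6), the last terms sum to $O(d^{3/2}\gamma^{-5}N^{-1/2})$, which is at most $\gamma$.

Now divide all real rewards by $\sqrt T$. By event 3, and because $(1+\epsilon)/T=\pi/N$, the terms $x_t^\top\hat w+f_t$ earn in block $j$ at least
$$\hat w^\top\Delta_j+\|\Delta_j\|_P^2-\frac\pi N\sum_{t\in\text{block}}\|\nabla_t\|_P^2,$$
up to rounding losses that total at most $T^{-1/2}\le\gamma$. By event 1, $\|b_j\|_P^2=\sum_{t\in\text{block}}I_t\|\nabla_t\|_P^2/N$. Sum over the blocks, and use event 4 and $U_0\le\rho\sqrt d=\gamma$. This shows that these terms earn at least $U_J-4\gamma$ in total.

By (1), the last term of the prediction earns at least $\gamma Q-2\gamma$. Lemma B.3 now bounds the regret before the switch, divided by $\sqrt T$, by
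$$u^\top\theta-U_J+6\gamma-\gamma Q\;\le\;R^{\mathcal A}(u)/\sqrt{mN}+8\gamma-\gamma Q .$$
If there is a switch, then $\gamma Q\ge1$, which pays for the regret of OGD on the remaining trials. Together with (5), this gives (4).

Finally, $J\le\mathrm{poly}(N)$. Each block needs $\mathrm{poly}(N)$ rollouts and one eigendecomposition, and Lemma 3.1 bounds the remaining time. ∎

## C Proof of Theorem 3.3

**Lemma C.1.** *Let $0\preceq X,Y\preceq\eta B$ with $\eta\le1/2$, and let $B'\succeq B$. Then*
$$\Psi(B',D+X-Y)\le\Psi(B,D)+d+\big\langle\Pi(B,D),\;(1+2\eta)X-(1-2\eta)Y\big\rangle .$$

*Proof.* Let $A=\bar X-\bar Y$, where a bar denotes multiplication by $B^{-1/2}$ on both sides. Then $\|A\|\le1$, so
$$e^A\preceq I+A+A^2\preceq I+A+2\eta(\bar X+\bar Y).$$
The Golden–Thompson inequality, $\mathrm{tr}\,e^{M+A}\le\mathrm{tr}(e^Me^A)$, proves the claim for $B'=B$, even without the term $d$.

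Changing $B$ to $B'$ replaces the exponent $M'=M+A$ by $OM'O^\top$, where $O=B'^{-1/2}B^{1/2}$ is a contraction. The matrix $[\,O,\ (I-OO^\top)^{1/2}]$ has orthonormal rows, so $OM'O^\top$ is a compression of $M'\oplus0_d$. Cauchy interlacing gives $\mathrm{tr}\,e^{OM'O^\top}\le\mathrm{tr}\,e^{M'}+d$. ∎

*Proof of Theorem 3.3.* Let $B_j,D_j,\Psi_j,\Pi_j$ be the values after block $j$. Put
$$V_j=\sum_{t\in\text{block }j}\nabla_t\nabla_t^\top,\qquad\Sigma_j=\sum_{i\le j}G_iG_i^\top .$$
Each of the following events has probability at least $1-\delta/4$.

1. *The conclusion of Lemma 3.1 holds with accuracy $\eta$.* We can take $\Lambda=e^\ell$.
2. *In each block, $\|Sv\|^2$ is within a factor two of $\|v\|^2_{B^{-1}}$ for all gradients and partial sums $v$.* The sketch $S$ affects only when the block ends. The sequence that would occur if it never ended is independent of $S$, so a chi-square tail bound and a union bound apply.
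3. *For each $j$ and $A\in\{B_{j-1}^{-1},\Pi_{j-1}\}$, the value $\langle A,\tilde V_j\rangle$ is within factors $1\pm\eta$ of $\langle A,V_j\rangle$.* Given the block, the $y_i$ are independent $N(0,V_j)$ vectors. So $\langle A,\tilde V_j\rangle$ is a nonnegative combination of independent $\chi_r^2/r$ variables, and each comparison fails with probability at most $2e^{-r\eta^2/8}$.

**The increments are small.** Before the last trial of block $j$, event 2 bounds both $\|G_j\|^2_{B^{-1}}$ and $\sum_t\|\nabla_t\|_{B^{-1}}^2$ by $2/\lambda$. The last gradient has $\|\nabla_t\|_{B^{-1}}^2\le1/\lambda$. So the final values are at most $6/\lambda$ and $3/\lambda$. Together with event 3 and $\lambda=6\beta/\eta$, this gives
$$\beta G_jG_j^\top\preceq\eta B_{j-1},\qquad\beta(1+8\eta)V_j\preceq\eta B_{j-1},\qquad\beta(1+8\eta)\tilde V_j\preceq\eta B_{j-1}. \tag{8}$$

**The regret.** Since $\eta\le1/25$, we have $(1-2\eta)(1+8\eta)(1-\eta)\ge(1+2\eta)(1+\eta)$. Lemma C.1 and event 3 then give
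$$\kappa(\Psi_j-\Psi_{j-1}-d)\le\|G_j\|_P^2-(1+\eta)\langle P,V_j\rangle .$$
By event 1, the outputs $f_t$ earn at least $\kappa\Psi_J-\kappa d(J+1)-1\ge\kappa\Psi_J-2$. If the algorithm stops early, then $\kappa\Psi_J\ge KT$, which pays for predicting zero afterwards. This proves the regret bound.

**Comparing $\Sigma_j$ with $B_j$.** Block $j$ is played only if $\Psi_{j-1}<e^\ell$, which implies $D_{j-1}\preceq\ell B_{j-1}$. By (8), $D_j\preceq(\ell+1)B_j$. Dividing by $\beta$ yields $\Sigma_j\preceq(1+8\eta)(B_j-\lambda I)+\eta B_j$, and hence
$$\lambda I+\Sigma_j\preceq(1+9\eta)B_j. \tag{9}$$

**Comparing $B_j$ with the true second moment.** In this step we do not condition on events 1–3. Define
$$D_j'=\beta\sum_{i\le j}\big(\tilde V_i-(1+8\eta)V_i\big),\qquad\Psi_j'=\Psi(B_j,D_j'),\qquad\Pi_j'=\Pi(B_j,D_j').$$
Let $\chi_j$ indicate that block $j$ is played and that (8) holds in blocks $1,\dots,j$.

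Condition on the history through the trials of block $j$, excluding the normals used in $\tilde V_j$. We have $\chi_j=0$ unless $\chi_{j-1}=1$ and the middle inequality of (8) holds. In that case, Lemma C.1 gives
$$\chi_j\Psi_j'\le\Psi_{j-1}'+d+\beta\big\langle\Pi_{j-1}',\;(1+2\eta)\tilde V_j-(1-2\eta)(1+8\eta)V_j\big\rangle .$$
This is valid also when $\chi_j=0$: the right side is nonnegative, because $\langle\Pi'_{j-1},B_{j-1}\rangle=\Psi'_{j-1}$. The conditional mean of $\tilde V_j$ is $V_j$, so the last term has nonpositive mean. Therefore $\mathbb E[\chi_j\Psi_j']\le d(j+1)$.

By Markov's inequality and a union bound, $\chi_j\Psi_j'<e^\ell$ for all $j$, with probability at least $1-\delta/4$. On this event and events 1–3, we have $D_j'\preceq\ell B_j$, which gives
$$B_j\preceq\frac{1+8\eta}{1-\eta}\Big(\lambda I+\sum_{i\le j}V_i\Big). \tag{10}$$
Since $(1+9\eta)(1+8\eta)/(1-\eta)\le1+\epsilon$, inequalities (9) and (10) prove the matrix bound.

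**The number of blocks.** Let $A_j=B_j+\Sigma_j$, so that $A_j\preceq3B_j$ by (9). In every block except possibly the last, the stopping rule and events 2 and 3 give
$$\big\langle A_{j-1}^{-1},\;G_jG_j^\top+\tilde V_j\big\rangle\ge\frac{1-\eta}{6\lambda}\ge\frac1{7\lambda}.$$
So $\det A_j\ge(1+1/(7\lambda))\det A_{j-1}$. We have $A_0=\lambda I$, and $A_J\preceq6(\lambda+T)I$ by (10). Hence $J=O(d\lambda\ln(2T))=\tilde O(d/\epsilon^2)$.

Apart from QuadBet, a trial costs $O(rd)$ and a block costs $O(d^3+rd^2)$. The time bound follows. ∎

## D Proof of Corollary 4.1

Let $h(G)=\max_{u\in\mathcal U}u^\top G$, which is convex and $K$-Lipschitz. Let $h_k(G)$ be the value of the game with $k$ trials left and negative gradient sum $G$, so that $h_0=h$. By induction, each $h_k$ is convex, and
$$h_{k+1}(G)=\max_{x\in\mathcal X}\min_{\hat y}\max_{|g|\le1}\big[g\hat y+h_k(G-gx)\big]=\max_{x\in\mathcal X}\frac{h_k(G+x)+h_k(G-x)}2 .$$
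Thus $\mathcal V_n=\mathbb Eh\big(\sum_{i\le n}\sigma_ix_i\big)$ for fair signs $\sigma_i$ and suitable instances $x_i$ depending on $\sigma_1,\dots,\sigma_{i-1}$. In particular, $\mathcal V_n\le K\sqrt n$.

**A lower bound on $\mathcal V_T$.** Let $q=\lfloor\sqrt{T/n}\rfloor$. Consider an adversary that repeats $x_i$ with fair signs until their sum reaches $\pm q$, calls the final sign $\sigma_i$, and moves on to $x_{i+1}$. After $n$ such phases it plays $g=0$. Every learner has expected reward zero against it.

The total duration $\tau$ of the phases has mean $nq^2\le T$ and variance at most $nq^4$. So $\mathbb E(\tau-T)_+\le T/\sqrt n$. By orthogonality of martingale increments, the gradients cut off by the horizon have a sum of expected norm at most $\sqrt T\,n^{-1/4}$. Consequently,
$$\mathcal V_T\ge q\,\mathcal V_n-K\sqrt T\,n^{-1/4}.$$
For $T\ge n^2$ and $n\ge(K/\epsilon)^4$, this yields
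$$\sqrt{T/n}\;\mathcal V_n\le(q+1)\mathcal V_n\le\mathcal V_T+2\epsilon\sqrt T .$$

Next, take $x$ and $u$ with $|x^\top u|=1$, and let the adversary repeat $x$ with fair signs. Since $0\in\mathcal U$, Khintchine's inequality gives $\mathcal V_T\ge\sqrt{T/8}$.

**Applying the reduction.** An adversary can pad any sequence with $g=0$, so the bound $\nu\mathcal V_n\le\nu K\sqrt n$ for $\mathcal A$ holds on all prefixes. Apply Theorem 3.2 with radius $\nu K$, with $\gamma=\epsilon$, and with $n\ge\max\{n_0,(K/\epsilon)^4\}$. The regret against every $u\in\mathcal U$ is at most
$$(1+\epsilon)\,\nu\big(\mathcal V_T+2\epsilon\sqrt T\big)+\epsilon\sqrt T\le(1+16\epsilon)\,\nu\,\mathcal V_T .$$
Replacing $\epsilon$ by $\epsilon/16$ completes the proof. ∎
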